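\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{When is a sparse composite likelihood efficient?\\
A characterization for multivariate probit models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse composite likelihood selection keeps a small number of low-dimensional sub-likelihoods. Its natural benchmark is the oracle maximum likelihood estimator, which knows which parameters are free. This article determines when that benchmark can be approached in the multivariate ordinal probit model with known thresholds, bounded means and a well-conditioned latent correlation matrix. For every choice of $p^*$ free parameters, $O(p^*)$ sub-likelihoods of bounded order with optimal matrix weights can retain an arbitrarily large fraction of the Fisher information matrix, uniformly in the dimension, if and only if each group of latent variables is nearly independent of everything outside a proportionally larger group. For correlation rows in an $\ell_\nu$ ball, linearly many terms suffice exactly when $\nu\le1$, and a dimension-free number exactly when $\nu<2$. Scalar weights suffice on correlation graphs of bounded degree. Under uniform square-summability of the rows and a minimum signal condition, a selection procedure attains the oracle information bound for each nonzero parameter, even when the dimension is almost exponential in the sample size.
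\end{abstract}

\section{Introduction}

The likelihood of a large vector of dependent categorical responses is usually a high-dimensional integral. Composite likelihood replaces it with a combination of low-dimensional pieces (Lindsay, 1988; Varin et al., 2011). With $d$ responses there are of order $d^k$ pieces involving $k$ variables, so in large problems most of them must be discarded. The question studied here is when this can be done at almost no statistical cost relative to the full likelihood.

Di Caterina and Ferrari (2021) consider a model with $p$ parameters, of which $p^*$ are nonzero, and select sub-likelihoods through a penalized least squares distance to the full score. Their examples include multivariate probit regression and sparse latent correlation graphs for ordinal data. They compare their estimator with the oracle maximum likelihood estimator by simulation. Correct selection does not make the two equivalent, because the retained estimates are marginal ones; Section~\ref{sec:probit} gives a case where their efficiency is arbitrarily small. The issue is whether some other choice of about $p^*$ sub-likelihoods closes the gap.

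Earlier work addresses related questions. Lindsay et al.\ (2011) study optimal weights for a given pool of sub-likelihoods. Huang and Ferrari (2021) show that a penalized rule approaches the best combination within such a pool. Casa et al.\ (2024) prove selection consistency for Gaussian covariance matrices, where the retained estimates are sample covariances. For discrete data, comparisons with the full likelihood have been largely numerical (Zhao and Joe, 2005; Maydeu-Olivares and Joe, 2005), and Cox and Reid (2004) show that pairwise methods can deteriorate as $d$ grows. We know of no published criterion for the existence of a composite likelihood that is both sparse and nearly fully efficient.

This paper gives a necessary and sufficient criterion for the ordinal probit model with known thresholds, bounded means, and latent correlation eigenvalues bounded away from zero and infinity. Efficiency is required for every set of free parameters and all their linear combinations. The criterion is a mixing condition on the correlation matrix that needs no ordering or spatial arrangement of the variables. It gives sharp boundaries for the usual $\ell_\nu$ classes of sparse correlation matrices. Under its weakest form and a minimum signal condition, we also construct an estimator that attains the oracle bound coordinate by coordinate when $\log d=o(n)$, with no separate restriction on $p^*$.

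The proof first approximates the score by a low-degree polynomial, using the approach of Chandrasekaran et al.\ (2026). That polynomial may still have of order $d^k$ terms. The main step shows that the mixing condition passes from the latent correlation matrix to the covariance matrix of all these terms, and from there to the optimal weights. A separate argument recovers the condition from efficiency.

\section{Methods}

\subsection{Sparse composite likelihoods}

Let $Z\sim N_d(\mu,R)$, where $d\ge2$ and $R$ is a correlation matrix. For fixed known thresholds $\gamma_1<\dots<\gamma_L$, we observe independent copies $Y^{(1)},\dots,Y^{(n)}$ of the vector with entries
\[
Y_j=\sum_{l=1}^L 1(Z_j>\gamma_l)\qquad(j=1,\dots,d).
\]
The indices $j$ are called sites. The parameter $\theta$ collects the $p=d(d+1)/2$ means and correlations, and each coordinate $e$ of $\theta$ is identified with its set of one or two sites. A vector $v\in\mathbb R^p$ is \emph{carried by} a set of sites $T$ if $v_e=0$ unless $e\subseteq T$.

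Write $u$ for the full score of one observation, $I=\var(u)$ for the Fisher information, and $I^{(T)}=\var\{E(u\mid Y_T)\}$ for the information in the sub-vector $Y_T$. Let $\cA$ be a set of $p^*\ge1$ free coordinates, the others being known. The oracle information is the sub-matrix $I_\cA$. In a sparse model, $\cA=\{e:\theta_e\ne0\}$.

An event $F$ with probability $\pi_F(\theta)$ defines the sub-likelihood
\begin{equation}\label{eq:sub}
\ell_F=1_F\log\pi_F+(1-1_F)\log(1-\pi_F),\qquad
\frac{\partial\ell_F}{\partial\theta}=\frac{1_F-\pi_F}{\pi_F(1-\pi_F)}\frac{\partial\pi_F}{\partial\theta}.
\end{equation}
Its \emph{order} is the number of sites on which $F$ depends. Our basic candidates are the events with indicators
\[
x_\alpha=\prod_{(j,l)\in\alpha}1(Y_j\ge l),
\]
where $\alpha$ is a nonempty set of pairs $(j,l)$ with distinct sites and $1\le l\le L$. Their probabilities $\pi_\alpha$ have nonzero gradient in $\theta$. Combining the scores of a collection $\cM$ with matrix weights therefore gives all estimating functions $\sum_{\alpha\in\cM}w_\alpha(x_\alpha-\pi_\alpha)$ with $w_\alpha\in\mathbb R^{p^*}$. The score of an ordinary $k$-variate marginal likelihood has this form, with fewer than $(L+1)^k$ terms.

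With optimal weights, the Godambe information is
\[
G_\cA(\cM)=\dot\pi^\top\var(x_\cM)^{-1}\dot\pi,\qquad \dot\pi=\partial\pi_\cM/\partial\theta_\cA .
\]
Equivalently, $v^\top G_\cA(\cM)v$ is the variance of the projection of $v^\top u_\cA$ on the span of the $x_\alpha-\pi_\alpha$, $\alpha\in\cM$. We seek small collections with $G_\cA(\cM)\succeq(1-\eps)I_\cA$ in the order of positive semidefinite matrices.

\subsection{Localized matrices}

Size is measured by a \emph{growth class} $\cG$, which is one of three sets of functions $\kappa(s)$ on the positive integers. The \emph{linear} class consists of the functions $Ks$ and the \emph{polynomial} class of the functions $Ks^K$, for $K\ge1$. The \emph{unrestricted} class consists of all positive nondecreasing functions.

Let $\|M\|$ denote the operator norm. A family of matrices of arbitrary sizes is \emph{$\cG$-localized} if their norms are uniformly bounded and, for each $\eps>0$, there is $\kappa\in\cG$ with the following property. For every $M$ in the family and every nonempty set $S$ of columns, there is a set $T$ of rows such that
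\begin{equation}\label{eq:loc}
|T|\le\kappa(|S|),\qquad \|M_{T^c,S}\|\le\eps .
\end{equation}
For a well-conditioned $R$, this says that all canonical correlations between $Z_S$ and $Z_{T^c}$ are small. It resembles $\rho$-mixing and the quasi-locality of Roe (1988), but it restricts only the size of $T$.

\subsection{A selection procedure}\label{sec:proc}

Preliminary estimates $\tilde\theta$ are obtained by matching the frequencies of $\{Y_j\ge1\}$ and $\{Y_i\ge1,Y_j\ge1\}$ to their probabilities. Given integers $r\ge2$ and $n_1<n$ and a level $t_n>0$, the estimator $\hat\theta$ is defined as follows.
\begin{enumerate}
\item Compute preliminary correlations from the first $n_1$ observations, and join $i$ and $j$ when $|\tilde R_{ij}|>1/(2r)$. Let $\hat T_e$ be the set of sites within $r$ steps of $e$.
\item Recompute $\tilde\theta$ from the remaining observations. Let $\hat\cA=\{e:|\tilde\theta_e|>t_n\}$, and set the other coordinates of $\tilde\theta$ and $\hat\theta$ to zero.
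\item For each $e\in\hat\cA$, take one Fisher scoring step from $\tilde\theta$ for the marginal likelihood of $Y_{\hat T_e}$. Use the remaining observations, with the members of $\hat\cA$ inside $\hat T_e$ as free parameters. Let $\hat\theta_e$ be coordinate $e$ of the result.
\end{enumerate}
Undefined quantities are set to zero. For Gaussian Markov random fields with a known graph, estimation from marginal likelihoods of neighbourhoods was proposed by Meng et al.\ (2014).

\section{Properties for large $n$ and $p$}

Let $\Theta$ be a family of parameter values in which $d$ may be unbounded. The following conditions are imposed throughout, with constants common to the family.
\begin{itemize}
\item[A1] Bounded means: $|\mu_j|\le\mu_{\max}$ for all $j$.
\item[A2] Bounded spectrum: the eigenvalues of $R$ lie in $[\lambda,\Lambda]$, where $0<\lambda<1<\Lambda$.
\end{itemize}

\begin{theorem}[Characterization]\label{thm:main}
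Under A1--A2, the following statements are equivalent for each growth class $\cG$.
\begin{itemize}
\item[(i)] For every $\eps\in(0,1)$ there are an integer $k$ and $\kappa\in\cG$ such that, for every $\theta\in\Theta$ and every $\cA$, some collection $\cM$ of at most $\kappa(p^*)$ sub-likelihoods of order at most $k$ satisfies
\[
G_\cA(\cM)\succeq(1-\eps)I_\cA .
\]
\item[(ii)] For every $\eps\in(0,1)$ there is $\kappa\in\cG$ such that, for every $\theta\in\Theta$ and every set $\cA$ of means, some set $T$ of at most $\kappa(p^*)$ sites satisfies $I^{(T)}_\cA\succeq(1-\eps)I_\cA$.
\item[(iii)] The correlation matrices in $\Theta$ are $\cG$-localized.
\end{itemize}
When these hold, $\cM$ can be chosen to depend on $\theta$ only through $R$.
\end{theorem}

With the linear class, the theorem says exactly when a bounded number of sub-likelihoods per free parameter is enough. Statement (ii) allows the full likelihood of the selected variables. Hence a failure of (iii) cannot be repaired by using another type of low-order sub-likelihood.

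The next result treats row-sparsity classes like those of Bickel and Levina (2008). Fix $c_0>0$, and let $\Theta_\nu$ consist of all parameter values satisfying A1--A2 and $\max_j\sum_{i\ne j}|R_{ij}|^\nu\le c_0$.

\begin{theorem}[Sparsity boundaries]\label{thm:balls}
For $\Theta=\Theta_\nu$ the following hold.
\begin{itemize}
\item[(a)] If $0<\nu\le1$, statement (i) holds for the linear class.
\item[(b)] If $1<\nu<2$, it holds for the polynomial class and fails for the linear class.
\item[(c)] If $\nu\ge2$, it fails for every class. Moreover, there is a sequence in $\Theta_\nu$ with $d\to\infty$ and one free mean that has the following property. For each integer $m\ge0$ there is $\eps_m>0$ such that any collections of $O(d^m)$ sub-likelihoods of bounded order satisfy $\limsup G_\cA(\cM)/I_\cA\le1-\eps_m$.
\end{itemize}
\end{theorem}

Matrix weights give an estimating equation. On graphs of bounded degree, the same efficiency is reached by an ordinary weighted sum of log-likelihoods.

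\begin{theorem}[Scalar weights]\label{thm:scalar}
Assume A1--A2, and let every row of $R$ have at most $D$ nonzero entries. For every $\eps\in(0,1)$ there is a constant $K$, not depending on $d$, $\theta$ or $\cA$, with the following property. There are at most $Kp^*$ events $F$ of order at most $K$, and real weights $w_F$, such that the Godambe information of $\sum_Fw_F\ell_F$ for $\theta_\cA$ at $\theta$ is at least $(1-\eps)I_\cA$.
\end{theorem}

In these three theorems the choice of terms and weights uses the parameter value. The procedure of Section~\ref{sec:proc} uses only the data. To analyse it, let $\theta\in\Theta$ vary with $n$, put $\cA=\{e:\theta_e\ne0\}$, and add two conditions.
\begin{itemize}
\item[A3] Uniform square-summability: $\sup_\Theta\max_j\sum_iR_{ij}^2\,1(|R_{ij}|\le\tau)\to0$ as $\tau\to0$.
\item[A4] $\log d=o(n_1)$, $n_1=o(n)$, $t_n(n/\log d)^{1/2}\to\infty$ and $\min_{e\in\cA}|\theta_e|\ge2t_n$.
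\end{itemize}
Under A2, condition A3 is equivalent to localization for the unrestricted class, as shown in the Appendix.

\begin{theorem}[Oracle efficiency]\label{thm:oracle}
Under A1--A4, $P(\hat\cA=\cA)\to1$. If $r=r_n\to\infty$ sufficiently slowly, then for every sequence $e=e_n\in\cA$,
\begin{equation}\label{eq:oracle}
n^{1/2}(\hat\theta_e-\theta_e)=n^{-1/2}\sum_{i=1}^n\{I_\cA^{-1}u_\cA(Y^{(i)})\}_e+o_p(1),
\end{equation}
and $n^{1/2}(\hat\theta_e-\theta_e)/(I_\cA^{-1})_{ee}^{1/2}$ converges in distribution to $N(0,1)$. The permitted growth of $r_n$ depends only on $\Theta$ and the sequences $d$, $n_1$ and $t_n$.
\end{theorem}

The summand in (\ref{eq:oracle}) is the influence function of the oracle maximum likelihood estimator in fixed dimension. Its variance is the Cram\'er--Rao bound for $\theta_e$ when all $d$ responses are used and the other $p^*-1$ free parameters are unknown. Here $p^*$ may greatly exceed $n$.

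\section{Examples}

\subsection{Sparse multivariate probit regression}\label{sec:probit}

Take $d=2$, a single threshold at zero, $\mu=0$ and $R_{12}=\cos\vartheta$, with only $\mu_1$ free. Two cells have probability $\vartheta/(2\pi)$ and two have probability $(\pi-\vartheta)/(2\pi)$. Each has derivative $\pm(8\pi)^{-1/2}$ in $\mu_1$. The full information is therefore $\pi/\{2\vartheta(\pi-\vartheta)\}$, against $2/\pi$ for $Y_1$ alone. The marginal estimator has efficiency
\[
4\vartheta(\pi-\vartheta)/\pi^2,
\]
which is about $0.49$ at $R_{12}=0.9$ and tends to zero as $R_{12}\to1$. An efficient selection must therefore keep some responses whose own means are null.

Now let the means be $a_j+\beta_jz$, where $z$ is a bounded covariate, $R$ and the $a_j$ are known, and $p^*$ slopes are free. Suppose that A1--A2 and (iii) hold for all values of $z$. The collection in Theorem~\ref{thm:main} does not depend on the means, so one collection serves for all $z$, with weights depending on $z$. Multiplying the inequalities in (i) by $z^2$ and summing over observations gives efficiency $1-\eps$ for the slopes.

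For instance, let the latent errors be a stationary sequence with a continuous positive spectral density. Uniform approximation of the density by trigonometric polynomials approximates $R$ in operator norm by band matrices. Thus $O(p^*)$ terms suffice, even if the correlations are not absolutely summable.

\subsection{Sparse correlation graphs}

Let $\mu=0$, and let the nonzero correlations form a graph with $p^*$ edges and bounded degree. Under A2, Theorem~\ref{thm:scalar} gives a nearly efficient composite log-likelihood with $O(p^*)$ terms. Condition A3 holds automatically, so Theorem~\ref{thm:oracle} applies under A4. The correlations need not be weak, and graph neighbourhoods may grow exponentially with their radius. By Lemma~\ref{lem:chain}(b), the information lost by ignoring all sites more than $r$ steps from the free parameters decreases geometrically in $r$.

A small total number of edges does not imply localization. The example for Theorem~\ref{thm:balls}(c) is a star with $d-1$ edges, whose hub is weakly correlated with every other site.

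\section{Discussion}

Under A1--A2, the compatibility of sparsity and efficiency is decided by the latent correlation matrix alone. The means, the thresholds and the number of categories affect the constants but not the criterion.

The constants produced by the proof of Theorem~\ref{thm:main} are large, and we have not determined their optimal dependence on $\eps$. Likewise, Theorem~\ref{thm:oracle} gives no finite-sample rule for choosing $r$. Condition A2 excludes pervasive factors, such as a fixed positive equicorrelation with $d\to\infty$. It also remains open to characterize the families for which $O(p^*)$ terms suffice with scalar weights.

\section*{Appendix: technical proofs}

\subsection*{Notation and preliminary lemmas}

Positive constants $c,C$ depend only on $\mu_{\max},\lambda,\Lambda$, the thresholds, and the integers $k,q$ where these occur. We write $|v|$ for the Euclidean norm, $\|f\|$ and $\|f\|_4$ for the $L^2$ and $L^4$ norms, and $u_v=v^\top u$. A direction $v$ is also written $(m,B)$, where $m$ perturbs $\mu$ and the symmetric matrix $B$, with zero diagonal, perturbs $R$.

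Put $\sigma^2=\lambda/2$ and $V=R-\sigma^2\Id$. Write $Z=W+\sigma\xi$ with independent $W\sim N(\mu,V)$ and $\xi\sim N(0,\Id)$. Given $W$, the $Y_j$ are independent, and $x_{jl}=1(Y_j\ge l)$ has mean $\Phi_l(W_j)=\Phi\{(W_j-\gamma_l)/\sigma\}$. With $\bar W=W-\mu$,
\begin{equation}\label{eq:latent}
u_v=E(\zeta\mid Y),\qquad
\zeta=m^\top V^{-1}\bar W+\tfrac12\bar W^\top V^{-1}BV^{-1}\bar W-\tfrac12\operatorname{tr}(V^{-1}B).
\end{equation}

Every function of $Y$ is a unique combination of $x_\emptyset=1$ and the $x_\alpha$. Let $\bar\alpha$ be the set of sites of $\alpha$. Let $\cP_k$ be the span of the $x_\alpha$ with $|\alpha|\le k$, and $\Pi_k$ the orthogonal projection on it. For $a=(j,l)$, put $\nabla_af=f|_{Y_j=l}-f|_{Y_j=l-1}$, and let $\nabla_\alpha=\prod_{a\in\alpha}\nabla_a$. Then
\begin{equation}\label{eq:calc}
f=f|_{Y_j=0}+\sum_lx_{jl}\nabla_{jl}f,\qquad
\frac{\partial E(f\mid W)}{\partial W_j}=\sum_l\Phi_l'(W_j)E(\nabla_{jl}f\mid W).
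\end{equation}

Define the \emph{coefficients} of $f$ and their norm by
\[
c_\alpha(f)=E\nabla_\alpha f,\qquad [f]^2=\sum_\alpha c_\alpha(f)^2,
\]
including $\alpha=\emptyset$. Since $c_\alpha(x_\beta)$ equals $Ex_{\beta\setminus\alpha}$ if $\alpha\subseteq\beta$ and zero otherwise, this change of coordinates is unitriangular. So there are functions $\chi_\alpha$, each a combination of the $x_\beta$ with $\beta\subseteq\alpha$, such that $f=\sum_\alpha c_\alpha(f)\chi_\alpha$. They are Appell polynomials (Avram and Taqqu, 1987), and they have mean zero for $\alpha\ne\emptyset$. Further, $c_\beta(\nabla_\alpha f)$ equals $c_{\alpha\cup\beta}(f)$ if $\bar\alpha\cap\bar\beta=\emptyset$ and zero otherwise. For $f\in\cP_k$ it follows that
\begin{equation}\label{eq:sums}
\sum_a[\nabla_af]^2\le k[f]^2,\qquad\sum_\alpha[\nabla_\alpha f]^2\le2^k[f]^2 .
\end{equation}
Finally, let $\cD_j(f)=E\var(f\mid W,Y_{-j})$.

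\begin{lemma}\label{lem:alg}
Sums, products and Kronecker products of $\cG$-localized families are $\cG$-localized. So are their uniform limits in operator norm. If a $\cG$-localized family is symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$, its inverses are $\cG$-localized.
\end{lemma}

\begin{proof}
A sum or composition of members of $\cG$ is dominated by a member of $\cG$. For sums of matrices, take the union of the row sets. For products, use
\[
\|(MN)_{U^c,S}\|\le\|M_{U^c,T}\|\,\|N\|+\|M\|\,\|N_{T^c,S}\|.
\]
We may take $\kappa$ superadditive, replacing it by $s\kappa(s)$ in the unrestricted class. Applying (\ref{eq:loc}) in each diagonal block then handles $\Id\otimes M$ and $M\otimes\Id$, and hence all Kronecker products. The claim about limits is immediate. For inverses, approximate $1/x$ uniformly by polynomials, as in Demko et al.\ (1984).
\end{proof}

\begin{lemma}\label{lem:norm}
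For $f\in\cP_k$, we have $c[f]\le\|f\|\le\|f\|_4\le C[f]$.
\end{lemma}

\begin{proof}
By (\ref{eq:calc}), the martingale $E(f\mid W,Y_1,\dots,Y_j)$ has increments
\[
\sum_l\{x_{jl}-\Phi_l(W_j)\}E(\nabla_{jl}f\mid W,Y_1,\dots,Y_{j-1}).
\]
Apply Burkholder's inequality to this martingale. To $F(W)=E(f\mid W)$ apply the Gaussian inequality $\|F-EF\|_4\le C\|\,|\operatorname{grad}F|\,\|_4$ (Pisier, 1986). With (\ref{eq:calc}) and Minkowski's inequality, these give $\|f-Ef\|_4^2\le C\sum_a\|\nabla_af\|_4^2$. The upper bound follows from (\ref{eq:sums}) by induction on $k$.

The lower bound is also proved by induction, the case $k=0$ being trivial. For $h=\nabla_{jl}f\in\cP_{k-1}$ we then have $\|h\|_4\le C\|h\|$. By the Cauchy--Schwarz inequality, there is a constant $t$ with $E\{h^21(|W_j|>t)\}\le\|h\|^2/2$. When $|W_j|\le t$, every value of $Y_j$ has conditional probability at least $c$, so $\var(f\mid W,Y_{-j})\ge c^2h^2$. Thus $[h]^2\le C\|h\|^2\le C\cD_j(f)$. The Hoeffding decomposition given $W$ yields $\sum_j\cD_j(f)\le k\|f\|^2$. Hence $[f]^2\le(Ef)^2+\sum_a[\nabla_af]^2\le C\|f\|^2$.
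\end{proof}

\begin{lemma}\label{lem:info}
For all $v$, we have $c|v|\le\|u_v\|\le C|v|$.
\end{lemma}

\begin{proof}
The upper bound follows from (\ref{eq:latent}). Let $\bar x_j=x_{j1}-Ex_{j1}$, $f_1=\sum_jm_j\bar x_j$ and $f_2=\sum_{i<j}B_{ij}\bar x_i\bar x_j$. Lemma~\ref{lem:norm} gives $\var f_1\le C|m|^2$ and $\var f_2\le C\sum B_{ij}^2$. Since $E(u_vf_1)=\sum_jm_j^2\Phi'(\gamma_1-\mu_j)$, we get $|m|\le C\|u_v\|$, and therefore $\|u_{(0,B)}\|\le C\|u_v\|$. The derivative of $E(x_{i1}x_{j1})$ in $R_{ij}$ is the density of $(Z_i,Z_j)$ at $(\gamma_1,\gamma_1)$, which is at least $c$. So $E(u_{(0,B)}f_2)\ge c\sum B_{ij}^2$, and the lower bound follows.
\end{proof}

Part (a) of the next lemma follows the decomposition argument of Bauerschmidt and Bodineau (2019). The weights in part (b) are the device of Combes and Thomas (1973).

\begin{lemma}\label{lem:infl}
Let $b=2\Lambda/\lambda$.
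\begin{itemize}
\item[(a)] For every $f$ and $S$, $\|f-E(f\mid Y_S)\|^2\le b\sum_{j\notin S}\cD_j(f)$.
\item[(b)] Let $\Omega=\operatorname{diag}(\omega_j)$, with $\omega_j>0$, satisfy $\|\Omega R\Omega^{-1}-R\|\le\lambda/4$. If $v$ is carried by $\{j:\omega_j=1\}$, then $\sum_j\omega_j^2\cD_j(u_v)\le C|v|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
As a function of $w$, $P(Y_j=y\mid W_j=w)$ is the convolution of a normal density with the indicator of an interval. Hence the negative log-density of $W$ given $Y_S$ has Hessian $V^{-1}+\Psi(w)$, where $\Psi$ is diagonal with entries in $[0,\sigma^{-2}]$.

(a) The Efron--Stein inequality gives $E\var(f\mid W,Y_S)\le\sum_{j\notin S}\cD_j(f)$. For fixed $Y_S$, the function $F=E(f\mid W,Y_S)$ depends only on the $W_j$ with $j\notin S$. Its derivative in $W_j$ is $E(f\xi_j/\sigma\mid W,Y_S)$, whose mean square is at most $\sigma^{-2}\cD_j(f)$. The inequality of Brascamp and Lieb (1976) gives $\var(F\mid Y_S)\le\|V\|E(|\operatorname{grad}F|^2\mid Y_S)$. Add the two variances and use $1+\|V\|/\sigma^2\le b$.

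(b) The matrix $V_\Omega=\Omega V\Omega^{-1}$ satisfies $z^\top V_\Omega z\ge\lambda|z|^2/4$ and $\|V_\Omega\|\le\Lambda$. Therefore $\|V_\Omega^{-1}\|\le C$ and $z^\top V_\Omega^{-1}z\ge c|z|^2$. Since $\Omega m=m$ and $\Omega B=B$,
\begin{equation}\label{eq:grad}
E|\Omega\operatorname{grad}\zeta|^2=E|V_\Omega^{-1}(m+BV^{-1}\bar W)|^2\le C|v|^2 .
\end{equation}
Fix $Y$. Let $X_t$ be the stationary Langevin diffusion for the law of $W$ given $Y$, and let $J_t$ solve $\dot J_t=-\{V^{-1}+\Psi(X_t)\}J_t$ with $J_0=\Id$. For smooth $F$ with bounded gradient, the semigroup form of the representation of Helffer and Sj\"ostrand (1994) is
\[
\cov(F,\zeta\mid Y)=\int_0^\infty E\{\operatorname{grad}F(X_t)^\top J_t\operatorname{grad}\zeta(X_0)\mid Y\}\,dt .
\]
The vector $z_t=\Omega J_t\operatorname{grad}\zeta(X_0)$ solves $\dot z_t=-\{V_\Omega^{-1}+\Psi(X_t)\}z_t$, so $|z_t|\le\exp(-ct)|z_0|$. Consequently
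\begin{equation}\label{eq:HS}
\cov(F,\zeta\mid Y)^2\le C\,E(|\Omega^{-1}\operatorname{grad}F|^2\mid Y)\,E(|\Omega\operatorname{grad}\zeta|^2\mid Y).
\end{equation}

Let $Y'$ be a conditionally independent copy of $Y$ given $W$, and put $h_j=E(\zeta\mid Y,Y_j')-u_v$. The first term is symmetric in $Y_j$ and $Y_j'$. Hence
\[
\cD_j(u_v)=\tfrac12E\{u_v(Y_j,Y_{-j})-u_v(Y_j',Y_{-j})\}^2\le2\|h_j\|^2 .
\]
Take $F=\sum_j\omega_j^2E(h_j\mid Y,W)$ and $Q=\sum_j\omega_j^2E(h_j^2\mid Y)$. Then $\cov(F,\zeta\mid Y)=Q$. The $j$th summand of $F$ depends on $W$ only through $W_j$, and differentiating as in (a) gives $E(|\Omega^{-1}\operatorname{grad}F|^2\mid Y)\le Q/\sigma^2$. So (\ref{eq:HS}) yields $Q\le CE(|\Omega\operatorname{grad}\zeta|^2\mid Y)$. Take expectations and use (\ref{eq:grad}).
\end{proof}

For binary variables, a decay bound of the type (\ref{eq:decay}) below is due to Chandrasekaran et al.\ (2026), whose approach builds on Klartag and Putterman (2023). We include a proof that covers ordinal variables.

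\begin{lemma}\label{lem:order}
For every $\eps>0$ there is $k$, not depending on $d$ or $\theta$, such that $\|u_v-\Pi_ku_v\|\le\eps|v|$ for all $v$.
\end{lemma}

\begin{proof}
Let $g=u_v-\Pi_ku_v$, and suppose $g\ne0$. Put $g_S=E(g\mid Y_S)$ and $a(S)=\|g_S\|^2$. Let $E_t$ average over sets $S$ that contain each site independently with probability $t$. The polynomial $\phi(t)=E_ta(S)$ vanishes to order at least $k+1$ at zero, and $\phi,\phi'>0$ on $(0,1)$.

Set $\ell_S=\sum_{j\in S}(g_S-g_{S\setminus j})$, so that $E_t\langle g_S,\ell_S\rangle=t\phi'$. For $j\notin U$ put $h_j^U=g_{U\cup j}-g_U$. If $i\ne j$ lie in $S$ and $U=S\setminus\{i,j\}$, then
\[
\langle g_S-g_{S\setminus i},g_S-g_{S\setminus j}\rangle
=a(S)-a(S\setminus i)-a(S\setminus j)+a(U)+\langle h_i^U,h_j^U\rangle .
\]
Lemma~\ref{lem:infl}(a), applied to $\sum_{j\notin U}h_j^U$, gives $\sum_{i\ne j}\langle h_i^U,h_j^U\rangle\le(b-1)\sum_j\|h_j^U\|^2$. Also $E_t\sum_{j\notin S}\|h_j^S\|^2=(1-t)\phi'$, and the probability of $S$ is $t^2/(1-t)^2$ times that of $U$. Thus
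\[
(t\phi')^2\le\phi\,E_t\|\ell_S\|^2\le\phi\Big\{t\phi'+t^2\phi''+\frac{(b-1)t^2}{1-t}\phi'\Big\}.
\]
This says that $(1-t)^{1-b}t\phi'/\phi$ is nondecreasing. Its limit at zero is at least $k+1$, so $\phi'/\phi\ge k(1-t)^{b-1}$. Integrating,
\begin{equation}\label{eq:decay}
\phi(1-\delta)\le\exp(-k\delta^b/b)\|g\|^2 .
\end{equation}
Lemma~\ref{lem:infl} with $\Omega=\Id$ gives $E_{1-\delta}\|u_v-E(u_v\mid Y_S)\|^2\le C\delta|v|^2$. Averaging the identity $\|g\|^2=\langle g_S,u_v\rangle+\langle g,u_v-E(u_v\mid Y_S)\rangle$ now gives
\[
\|g\|\le C\big[\exp\{-k\delta^b/(2b)\}+\delta^{1/2}\big]|v|,
\]
where $C$ does not depend on $k$. Choose $\delta$ and then $k$.
\end{proof}

Call $T_0\subseteq\dots\subseteq T_r$ an \emph{$\eta$-chain} if $\|R_{T_{i+1}^c,T_i}\|\le\eta$ for all $i<r$. Let $\cF_T$ be the $\sigma$-field generated by $W_T$ and $Y_T$.

\begin{lemma}\label{lem:chain}
(a) Let $T_0,\dots,T_k$ be an $\eta$-chain. If $h\in\cP_k$ and $c_\alpha(h)=0$ whenever $\bar\alpha\subseteq T_k$, including $\alpha=\emptyset$, then $\|E(h\mid\cF_{T_0})\|\le C\eta[h]$.

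(b) For each $r\ge1$ there is $\eta_r>0$ with the following property. If $T_0,\dots,T_r$ is an $\eta_r$-chain and $v$ is carried by $T_0$, then $\|u_v-E(u_v\mid Y_{T_r})\|\le C\exp(-cr)|v|$.
\end{lemma}

\begin{proof}
(a) For $k=0$ we have $h=0$. For $k\ge1$, write $T=T_0$ and $F=E(h\mid\cF_T)$. Given $W_T$, the variables in $Y_T$ are independent of each other and of $Y_{T^c}$. So $\nabla_{jl}F=E(\nabla_{jl}h\mid\cF_T)$ for $j\in T$, and the Efron--Stein inequality gives
\[
E\var(F\mid W_T)\le C\sum_{j\in T,\,l}\|E(\nabla_{jl}h\mid\cF_{T_1})\|^2 .
\]
By (\ref{eq:calc}), the gradient of $E(h\mid W_T)$ is $V_{T,T}^{-1}V_{T,\cdot}\,z$, where
\[
z_j=\sum_lE\{\Phi_l'(W_j)\nabla_{jl}h\mid W_T\}.
\]
For $j\in T_1$ we have $\|z_j\|\le C\sum_l\|E(\nabla_{jl}h\mid\cF_{T_1})\|$. The other $z_j$ satisfy $\|z_j\|\le C\sum_l\|\nabla_{jl}h\|$, and they are multiplied by a block of $V$ with norm at most $\eta$. Since $EF=0$, the Gaussian Poincar\'e inequality yields
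\[
\|F\|^2\le C\sum_{j\in T_1,\,l}\|E(\nabla_{jl}h\mid\cF_{T_1})\|^2+C\eta^2\sum_a\|\nabla_ah\|^2 .
\]
For $j\in T_1$, the function $\nabla_{jl}h\in\cP_{k-1}$ satisfies the hypothesis for the chain $T_1,\dots,T_k$. Induction, Lemma~\ref{lem:norm} and (\ref{eq:sums}) finish the proof.

(b) Give site $j$ the level $\min\{i:j\in T_i\}$, or $r+1$ if $j\notin T_r$. Let $\omega_j=\exp(\varrho\times\text{level})$, where $2\Lambda(\exp\varrho-1)=\lambda/8$. Split $R=R'+R''$, where $R'$ keeps the entries whose levels differ by at most one. Each block off-diagonal of $R'$ has norm at most $\Lambda$, so $\|\Omega R'\Omega^{-1}-R'\|\le\lambda/8$. The chain property gives $\|R''\|\le2r\eta_r$. Choose $\eta_r$ with $4r\eta_r\exp\{\varrho(r+1)\}\le\lambda/8$. Lemma~\ref{lem:infl}(b) then gives $\sum_{j\notin T_r}\cD_j(u_v)\le C\exp(-2\varrho r)|v|^2$, and Lemma~\ref{lem:infl}(a) gives the claim.
\end{proof}

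\subsection*{Proof of Theorem \ref{thm:main}}

\noindent\emph{(iii) implies (i).} Fix $k$, and identify the mean-zero functions in $\cP_k$ with their coefficient vectors. For $1\le|\alpha|,|\beta|\le k$, define
\[
\Gamma_{\alpha\beta}=E(\chi_\alpha\chi_\beta),\qquad\Delta_{\alpha e}=E(\chi_\alpha u_e).
\]
The coefficient vector of $\Pi_ku_v$ is $\Gamma^{-1}\Delta v$, and the eigenvalues of $\Gamma$ lie in $[c,C]$ by Lemma~\ref{lem:norm}. We show that $\Gamma^{-1}\Delta$ is $\cG$-localized.

Let $H_qf$ be the array of $q$th derivatives of $Ef$ with respect to $\mu$, with $f$ held fixed. Regard $H_q$ as a matrix with rows indexed by $q$-tuples of sites and columns indexed by $\alpha$. The Hermite expansion states that
\begin{equation}\label{eq:herm}
\Gamma=\sum_{q\ge1}\Gamma_q,\qquad\Gamma_q=\frac1{q!}H_q^\top R^{\otimes q}H_q\succeq0 .
\end{equation}
In particular $\|H_q\|\le C$.

\emph{Step 1: the series converges uniformly in operator norm.} For an integer $Q\ge1$, put $\tau^2=\lambda/(2Q)$ and write $Z=W^\tau+\tau\xi'$ with $W^\tau\sim N(\mu,R-\tau^2\Id)$ and independent standard normal $\xi'$. The variance of $E(f\mid W^\tau)$ is given by (\ref{eq:herm}) with $R$ replaced by $R-\tau^2\Id\preceq(1-\tau^2/\Lambda)R$. Therefore
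\[
E\var(f\mid W^\tau)\ge\sum_q\{1-(1-\tau^2/\Lambda)^q\}f^\top\Gamma_qf\ge c\sum_{q>Q}f^\top\Gamma_qf .
\]
The density of $W_j^\tau$ is bounded, so $\|\var(x_a\mid W^\tau)\|\le C\tau^{1/2}$. By the Efron--Stein inequality, (\ref{eq:calc}), Lemma~\ref{lem:norm} and (\ref{eq:sums}),
\[
E\var(f\mid W^\tau)\le L\sum_a\|\var(x_a\mid W^\tau)\|\,\|\nabla_af\|_4^2\le C\tau^{1/2}[f]^2 .
\]
Hence $\|\sum_{q>Q}\Gamma_q\|\le CQ^{-1/4}$.

\emph{Step 2: $H_q$ and $H_q^\top$ are localized.} Since $\chi_\alpha$ depends only on $Y_{\bar\alpha}$, each column of $H_q$ has at most $k^q$ nonzero entries. This proves the claim for $H_q$.

Now let $\mathbf i$ be a tuple with site set $A$ and multiplicities $q_j$. Repeated use of (\ref{eq:calc}) gives
\begin{equation}\label{eq:row}
(H_qh)_{\mathbf i}=\sum_{\bar\alpha=A}E\Big\{\prod_{(j,l)\in\alpha}\Phi_l^{(q_j)}(W_j)\,E(\nabla_\alpha h\mid\cF_A)\Big\},
\end{equation}
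which is zero if $|A|>k$. Fix $\eta>0$. By (iii), every $A$ with $|A|\le k$ starts an $\eta$-chain $T_0,\dots,T_k$ whose last set, denoted by $A^+$, has size bounded uniformly over $\Theta$.

Given a set $U$ of tuples, let $T$ consist of all indices $\beta$ with $\bar\beta\subseteq A^+$, where $A$ ranges over the site sets of size at most $k$ of tuples in $U$. Then $|T|\le K|U|$, with $K$ depending only on $k$, $\eta$ and $\Theta$. Suppose that the coefficients of $h$ vanish on $T$. For $\mathbf i\in U$, Lemma~\ref{lem:chain}(a) applies to each $\nabla_\alpha h$ in (\ref{eq:row}). The derivatives of $\Phi_l$ are bounded, and each $A$ is the site set of at most $k^q$ tuples. So (\ref{eq:sums}) gives
\[
\sum_{\mathbf i\in U}(H_qh)_{\mathbf i}^2\le C\eta^2\sum_\alpha[\nabla_\alpha h]^2\le C\eta^2[h]^2 .
\]
Thus $\|(H_q^\top)_{T^c,U}\|\le C\eta$, where $C$ does not depend on $\eta$.

\emph{Step 3: conclusion.} By Step 2 and Lemma~\ref{lem:alg}, each $\Gamma_q$ is $\cG$-localized. By Step 1, so is $\Gamma$, and hence so is $\Gamma^{-1}$. The normal density satisfies $\partial/\partial R_{ij}=\partial^2/\partial\mu_i\partial\mu_j$, so the columns of $\Delta$ are columns of $H_1^\top$ and $H_2^\top$. It follows that $\Gamma^{-1}\Delta$ is $\cG$-localized.

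Given $\delta>0$, choose $k$ by Lemma~\ref{lem:order} so that $\|u_v-\Pi_ku_v\|\le\delta|v|$. Apply (\ref{eq:loc}) to $\Gamma^{-1}\Delta$ with column set $\cA$, and use Lemma~\ref{lem:norm}. We obtain a set $\cM_0$ of at most $\kappa(p^*)$ indices such that deleting all other coefficients changes $\Pi_ku_v$ by at most $\delta|v|$, for every $v$ supported on $\cA$.

Let $\cM$ consist of the nonempty subsets of members of $\cM_0$, so that $|\cM|\le2^k\kappa(p^*)$. Every such $u_v$ is within $2\delta|v|$ of the span of the $x_\alpha-\pi_\alpha$, $\alpha\in\cM$. For small $\delta$, Lemma~\ref{lem:info} gives (i). All row sets in this construction were built from $R$, $\cA$ and uniform constants, which proves the last assertion of the theorem.

\medskip\noindent\emph{(i) implies (ii).} Let $T$ be the union of the sites used by $\cM$.

\medskip\noindent\emph{(ii) implies (iii).} Let $J$ and $J^{(T)}$ be the blocks of $I$ and $I^{(T)}$ for the means. We show that $J$ and $RJ$ are $\cG$-localized. The identity $R=(RJ)J^{-1}$, with Lemmas~\ref{lem:alg} and~\ref{lem:info}, then completes the proof.

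Given a set $S$ of sites, choose $T$ by (ii) for the means in $S$. Necessarily $T\supseteq S$. For a unit vector $m$ supported on $S$, write $u_m=u_{(m,0)}$ and $F=E(u_m\mid Y_T)$. Then $\|u_m-F\|\le C\eps^{1/2}$. Taking covariances with the mean scores gives
\begin{equation}\label{eq:J}
|Jm-J^{(T)}m|\le C\eps^{1/2}.
\end{equation}
Since $J^{(T)}m$ vanishes outside $T$, the matrices $J$ are $\cG$-localized.

Let $P=\var\{E(Z\mid Z_T)\}$ and $T'=\{j:P_{jj}>\eps\}$, so that $T'\supseteq T$. The matrix $P$ has rank $|T|$ and satisfies $0\preceq P\preceq R$. Hence $|T'|\le\Lambda|T|/\eps$. For a unit vector $a$ supported outside $T'$, put
\[
X=\sum_ja_j\frac{x_{j1}-Ex_{j1}}{\Phi'(\gamma_1-\mu_j)} .
\]
Then $\|X\|\le C$ by Lemma~\ref{lem:norm}, and $E(u_mX)=m^\top a=0$. Therefore $|E(FX)|\le C\eps^{1/2}$.

In orthonormal Hermite polynomials $\mathrm{he}_q$, we have
\[
X=a^\top(Z-\mu)+X',\qquad X'=\sum_ja_j\sum_{q\ge2}\beta_{jq}\,\mathrm{he}_q(Z_j-\mu_j),\qquad\sum_q\beta_{jq}^2\le C .
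\]
On the complement of $T'$, Schur's inequality bounds the norm of the $q$th entrywise power of $P$ by $\Lambda\eps^{q-1}$. Thus
\[
\|E(X'\mid Z_T)\|^2=\sum_{q\ge2}\sum_{i,j}a_i\beta_{iq}\,a_j\beta_{jq}\,P_{ij}^q\le C\eps,
\]
and so $|E(FX')|\le C\eps^{1/2}$. On the other hand, $E\{(Z-\mu)F\}=R\,\partial EF/\partial\mu=RJ^{(T)}m$. Combining these facts with (\ref{eq:J}) gives $|a^\top RJm|\le C\eps^{1/2}$. Hence $\|(RJ)_{T'^c,S}\|\le C\eps^{1/2}$, as required. \qed

\subsection*{Proof of Theorem \ref{thm:balls}}

Put $c_1=1+c_0$. Parts (a) and (b) follow by checking (iii) of Theorem~\ref{thm:main}.

(a) The absolute column sums of $R$ are at most $c_1$. The set $T=\{i:\sum_{j\in S}|R_{ij}|>\eps^2/c_1\}$ has at most $c_1^2|S|/\eps^2$ elements, and the Schur test gives $\|R_{T^c,S}\|\le\eps$.

(b) The set $T=\{i:\max_{j\in S}|R_{ij}|>\tau\}$ satisfies $|T|\le c_1|S|\tau^{-\nu}$ and $\|R_{T^c,S}\|^2\le c_1|S|\tau^{2-\nu}$. Setting the last bound equal to $\eps^2$ gives polynomial growth.

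For the negative claim, fix $0<\rho\le\min(1-\lambda,\Lambda-1,c_0^{1/\nu})$. Take a group $S$ of $s$ sites and a second group of $N=\lfloor s^{\nu/(2-\nu)}\rfloor$ sites. Let the correlation be $\rho(sN)^{-1/2}$ between the groups and zero within them. The eigenvalues are $1$ and $1\pm\rho$, and with $\mu=0$ this parameter lies in $\Theta_\nu$. For any $T$ we have $\|R_{T^c,S}\|^2\ge\rho^2(1-|T|/N)$. Since $N/s\to\infty$, linear growth is impossible.

(c) Use the same matrix with $s=1$, $N=d-1\to\infty$ and $\mu=0$. Label the hub $0$, and let its mean be free. The other responses $Y_1,\dots,Y_N$ are independent and identically distributed, with a law that does not involve $\mu_0$. Let $\psi_1,\dots,\psi_L$ be an orthonormal basis of the mean-zero functions of $Y_1$, chosen so that $E(Z_1\mid Y_1)=\varsigma\psi_1(Y_1)$ with $0<\varsigma<1$. Put $X_l=N^{-1/2}\sum_{j=1}^N\psi_l(Y_j)$. The vector $X$ determines the category counts, and it converges with all moments to $N_L(0,\Id)$.

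Given $Y_1,\dots,Y_N$, the variable $Z_0$ is the sum of $\mu_0+\rho\varsigma X_1$, a normalized sum of independent centred variables, and an independent $N(0,1-\rho^2)$ variable. Let $q_N(X)$ be the conditional probability that $Y_0=L$. By the Berry--Esseen theorem, uniformly for bounded $x$ and at $\mu_0=0$,
\[
q_N(x)-\Phi(z)\to0,\qquad\frac{\partial q_N(x)}{\partial\mu_0}-\frac{\Phi'(z)}{\tau}\to0,
\qquad z=\frac{\rho\varsigma x_1-\gamma_L}{\tau},\quad\tau^2=1-\rho^2\varsigma^2 .
\]
On $\{Y_0=L\}$, the score $u_0$ for $\mu_0$ equals $\partial\log q_N(X)/\partial\mu_0$.

Let $\cM$ have $O(N^m)$ terms of order at most $k$, and let $f$ be the projection of $u_0$ on their centred span. Put $g=f|_{Y_0=L}$. Since $|g-f|\le\sum_l|\nabla_{0l}f|$, Lemmas~\ref{lem:norm} and~\ref{lem:info} and (\ref{eq:sums}) give $\|g\|\le C$. In the orthonormal basis of products of the $\psi_l(Y_j)$, the function $g$ has $O(N^m)$ nonzero coordinates.

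Conditioning on $X$ averages over permutations of the $N$ sites. A basis product with $i$ factors has an orbit of at least $\binom Ni$ elements. By the Cauchy--Schwarz inequality, the products with $i>m$ factors therefore contribute $O(N^{-1/2})$ to $E(g\mid X)$ in $L^2$. The average of a product with $i\le m$ factors is a polynomial of degree at most $i$ in the counts. So $E(g\mid X)=P_N(X)+o(1)$ in $L^2$, where $P_N$ has degree at most $m$. The coefficients of $P_N$ are bounded, because the moments of $X$ converge.

Apply Jensen's inequality given $X$ on the event $\{Y_0=L\}$, and pass to convergent subsequences. This gives
\[
\liminf\|u_0-f\|^2\ge\inf_{\deg P\le m}\int_{[-1,1]^L}\Phi(z)\Big\{P(x)-\frac{\Phi'(z)}{\tau\Phi(z)}\Big\}^2\prod_l\Phi'(x_l)\,dx .
\]
The function $\Phi'/\Phi$ is analytic and is not a polynomial. The right side is therefore positive, and it does not depend on $k$. Since $1-G_\cA(\cM)/I_\cA=\|u_0-f\|^2/I_\cA$ and $I_\cA\le C$, the bound follows. The case $m=0$ shows that (i) fails for every class. \qed

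\subsection*{Proof of Theorem \ref{thm:scalar}}

Fix $\delta>0$, and choose $k$ by Lemma~\ref{lem:order} with error $\delta$. Successive neighbourhoods in the graph of $R$ form $0$-chains. Step 2 above, with $\eta=0$ and a single tuple, shows that $H_q$ has a bounded number of nonzero entries in each row, as well as in each column. The same is then true of each $\Gamma_q$, and each column of $\Delta$ has boundedly many nonzero entries.

Truncate (\ref{eq:herm}) and apply a polynomial approximation of $1/x$. This gives a symmetric matrix $\Xi$, as close to $\Gamma^{-1}$ as desired, with a bounded number of nonzero entries per row. We can thus arrange that
\[
f=\sum_{\alpha,\beta}\Xi_{\alpha\beta}\,\chi_\alpha E(\chi_\beta u_\cA)
\]
satisfies $\|v^\top f-u_v\|\le2\delta|v|$ for all $v$ supported on $\cA$. By Lemma~\ref{lem:info}, the Godambe information of $f$ is at least $(1-\eps)I_\cA$ when $\delta$ is small.

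Only $O(p^*)$ indices $\beta$ have $E(\chi_\beta u_\cA)\ne0$. Write $\bar1_F=1_F-\pi_F$. By the symmetry of $\Xi$, the function $f$ is a real combination of $O(p^*)$ expressions $\bar1_FE(\bar1_{F'}u_\cA)+\bar1_{F'}E(\bar1_Fu_\cA)$, where $F$ and $F'$ have order at most $k$. By (\ref{eq:sub}),
\[
\mathcal L_F=\bar1_FE(\bar1_Fu_\cA)=\pi_F(1-\pi_F)\,\partial\ell_F/\partial\theta_\cA .
\]
Expanding in the indicators of $F\cap F'$, $F\setminus F'$ and $F'\setminus F$ shows that
\[
\bar1_FE(\bar1_{F'}u_\cA)+\bar1_{F'}E(\bar1_Fu_\cA)
=\mathcal L_{F\cup F'}+\mathcal L_{F\cap F'}-\mathcal L_{F\setminus F'}-\mathcal L_{F'\setminus F},
\]
where trivial events contribute zero. Hence $f$ is the score at $\theta$ of a sum of $O(p^*)$ sub-likelihoods of order at most $2k$, with real weights held fixed. \qed

\subsection*{Proof of Theorem \ref{thm:oracle}}

\emph{Step 1: neighbourhoods.} Denote the supremum in A3 by $\delta(\tau)$. For $\tau<1$, the set $T=\{i:\max_{j\in S}|R_{ij}|>\tau\}$ satisfies
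\begin{equation}\label{eq:tight}
|T|\le|S|\Lambda^2/\tau^2,\qquad\|R_{T^c,S}\|^2\le|S|\delta(\tau).
\end{equation}
So A3 implies unrestricted localization. Conversely, (\ref{eq:loc}) with $|S|=1$ gives $\delta(\tau)\le\kappa(1)\tau^2+\eps^2$.

Let $N_r(S)$ be the set of sites within $r$ steps of $S$ in the graph $\{|R_{ij}|>1/r\}$. Its size is bounded in terms of $r$ and $|S|$, and $N_r\{N_{r'}(S)\}\subseteq N_{r+r'}(S)$. Repeated use of (\ref{eq:tight}) builds the chains required by Lemma~\ref{lem:chain}(b). Hence, for each $s$ and $\eps$, there is $r$ such that
\begin{equation}\label{eq:ball}
\|u_w-E(u_w\mid Y_T)\|\le\eps|w|
\end{equation}
whenever $w$ is carried by $S$, $|S|\le s$ and $T\supseteq N_r(S)$.

\emph{Step 2: influence functions.} All vectors in this step are supported on $\cA$. Let $\mathbf 1_e$ be the coordinate vector of $e$, and put $v=I_\cA^{-1}\mathbf 1_e$. The oracle influence function is $\psi=u_v$. For $T\supseteq e$, the influence function of the marginal model is $\psi_T=E(u_{v_T}\mid Y_T)$, where $v_T$ is carried by $T$ and $I_\cA^{(T)}v_T=\mathbf 1_e$. On vectors carried by $T$, the eigenvalues of $I_\cA^{(T)}$ are at least $c$, by Lemma~\ref{lem:info} applied to $Y_T$.

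Inequality (\ref{eq:ball}) implies $|(I_\cA-I_\cA^{(T)})w|\le C\eps|w|$. So, up to an arbitrarily small error, $I_\cA$ maps vectors carried by one neighbourhood of $e$ to vectors carried by a larger one. Approximating $I_\cA^{-1}$ by a polynomial in $I_\cA$ gives a vector $w$ carried by some $N_{r'}(e)$ with $|v-w|\le\eps$. Here $r'$ depends only on $\eps$ and $\Theta$.

By (\ref{eq:ball}) again, $\|\psi-E(u_w\mid Y_T)\|\le C\eps$ for all $T\supseteq N_r(e)$ when $r$ is large. Taking covariances with $u_\cA$ gives $|\mathbf 1_e-I_\cA^{(T)}w|\le C\eps$, and hence $|v_T-w|\le C\eps$. We conclude that, uniformly in $\theta$ and $e$,
\begin{equation}\label{eq:psi}
\sup_{T\supseteq N_r(e)}\|\psi_T-\psi\|\to0\qquad(r\to\infty).
\end{equation}

\emph{Step 3: sampling error.} The map from $(\mu_i,\mu_j,R_{ij})$ to the three matched probabilities is a smooth injection with a nonsingular triangular Jacobian. Its inverse is Lipschitz near the compact set allowed by A1--A2. By Hoeffding's inequality, the largest preliminary error from $n'$ observations is $O_p\{(\log d/n')^{1/2}\}$ when $\log d=o(n')$. Condition A4 then gives $P(\hat\cA=\cA)\to1$. For fixed $r$, it also gives $N_r(e)\subseteq\hat T_e\subseteq N_{4r}(e)$ with probability tending to one.

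Condition on the first $n_1$ observations, with $T=\hat T_e$ in this range. The model for $Y_T$ has boundedly many cells, smooth positive cell probabilities, nonsingular information and a parameter in a fixed compact set. The preliminary estimates of its parameters have error $O_p(n^{-1/2})$. On $\{\hat\cA=\cA\}$, a Taylor expansion of the scoring step gives
\[
\hat\theta_e-\theta_e=\frac1{n-n_1}\sum_{i>n_1}\psi_T(Y^{(i)})+O_p(n^{-1}),
\]
uniformly in $\theta$, $e$ and $T$.

Let $a_n(r)$ be the supremum, over admissible $\theta$ and $e$, of $E\min(1,|\mathrm{Rem}|)$, where $\mathrm{Rem}$ is the remainder in (\ref{eq:oracle}). The expansion, (\ref{eq:psi}) and $n_1=o(n)$ show that $a(r)=\limsup_na_n(r)$ tends to zero as $r\to\infty$. Choose increasing integers $m_r$ with $a_n(r)\le a(r)+1/r$ for $n\ge m_r$. Then (\ref{eq:oracle}) holds for every $r_n\to\infty$ with $m_{r_n}\le n$ eventually.

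Finally, $\psi_{N_r(e)}$ is uniformly bounded for each fixed $r$. By (\ref{eq:psi}), the variables $\psi^2$ are therefore uniformly integrable. Their means $(I_\cA^{-1})_{ee}$ lie in $[c,C]$, so Lindeberg's theorem gives the normal limit. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Avram, F. and Taqqu, M. S. (1987). Noncentral limit theorems and Appell polynomials. \emph{Ann. Probab.} 15, 767--775.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2582--2588.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36, 2577--2604.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

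Casa, A., Ferrari, D. and Huang, Z. (2024). High-dimensional covariance estimation by pairwise likelihood truncation. arXiv:2407.07717.

Chandrasekaran, G., Gaitonde, J., Moitra, A. and Vasilyan, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 251--270.

Cox, D. R. and Reid, N. (2004). A note on pseudolikelihood constructed from marginal densities. \emph{Biometrika} 91, 729--737.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.

Di Caterina, C. and Ferrari, D. (2021). Sparse composite likelihood selection. arXiv:2107.09586.

Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} 74, 349--409.

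Huang, Z. and Ferrari, D. (2021). Fast construction of optimal composite likelihoods. arXiv:2106.05219.

Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32, 939--967.

Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemp. Math.} 80, 221--239.

Lindsay, B. G., Yi, G. Y. and Sun, J. (2011). Issues and strategies in the selection of composite likelihoods. \emph{Statist. Sinica} 21, 71--105.

Maydeu-Olivares, A. and Joe, H. (2005). Limited- and full-information estimation and goodness-of-fit testing in $2^n$ contingency tables. \emph{J. Amer. Statist. Assoc.} 100, 1009--1020.

Meng, Z., Wei, D., Wiesel, A. and Hero, A. O. (2014). Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. \emph{IEEE Trans. Signal Process.} 62, 5425--5438.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.

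Roe, J. (1988). An index theorem on open manifolds. I. \emph{J. Differential Geom.} 27, 87--113.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statist. Sinica} 21, 5--42.

Zhao, Y. and Joe, H. (2005). Composite likelihood estimation in multivariate data analysis. \emph{Canad. J. Statist.} 33, 335--356.

\endgroup
\end{document}
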